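\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand\subscr[2]{#1_{\textup{#2}}}
\newcommand\Gol{\subscr{\mathbb{G}}{ol}}
\newcommand\Gcl{\subscr{\mathbb{G}}{cl}}
\newcommand\Vol{\subscr{V}{ol}}
\newcommand\Vcl{\subscr{V}{cl}}
\newcommand\Wol{\subscr{\mathcal{W}}{ol}}
\newcommand\Sol{\subscr{\Sigma}{ol}}
\newcommand\Hess{\mathsf{Hess}}
\newcommand\Ad{\operatorname{Ad}}
\newcommand\ad{\operatorname{ad}}
\newcommand\SO{\mathrm{SO}}
\newcommand\fg{\mathfrak{g}}
\newcommand\fe{\mathfrak{e}}
\newcommand\fc{\mathfrak{c}}
\newcommand\fs{\mathfrak{s}}

\title{Stabilization of systems with any degree of underactuation by Lorentzian energy shaping and periodic gyroscopic forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every smooth, linearly controllable simple mechanical system with an integrable control codistribution of rank at least two can be made Lyapunov stable by energy shaping, provided that the closed-loop metric may be Lorentzian and the gyroscopic force may be periodic in time. The degree of underactuation is arbitrary, and no partial differential equation has to be solved. The closed-loop energy is explicit, independent of time and exactly conserved. The control force is determined by time and by the position, velocity and acceleration of the actuated coordinates. An arbitrarily small periodic damping term of variable sign then gives local exponential stability. Systems with one actuator are covered after one auxiliary mass is added. An example shows that, for closed-loop energies of the kind used here, the dependence on time cannot be removed.
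\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{LORENTZIAN ENERGY SHAPING}{SYSTEMS WITH ANY DEGREE OF UNDERACTUATION}

\section{Introduction}
Energy shaping stabilizes an equilibrium of a mechanical system by a feedback under which the system remains mechanical and conserves a new energy. Damping is added afterwards. For a fully actuated system it suffices to change the potential~\cite{TA}. For an underactuated system the kinetic energy usually has to be changed too, as in the method of controlled Lagrangians~\cite{BLM,BCLM}, in IDA-PBC~\cite{OSGB} and in the $\lambda$-method~\cite{AKW}. The closed loop may also contain gyroscopic forces, linear or quadratic in the velocities, since these do no work; see~\cite{Lewis,GLM} for the geometric formulation.

The basic existence question is whether linear controllability suffices. It does for linear systems~\cite{Zenkov}. For a nonlinear system with $m$ degrees of underactuation, the closed-loop metric must satisfy $m(m+1)(m+2)/6$ quasilinear partial differential equations~\cite{Chang14}, and more general closed-loop forces do not reduce their number~\cite{COP}. For $m=1$, Chang~\cite{Chang10,Chang14} proved that a closed-loop energy with a nondegenerate minimum exists exactly when the linearization is controllable or its uncontrollable mode is oscillatory; see also~\cite{GSZ1,GSZ2}. Ng, Chang and Labahn~\cite{NCL} gave sufficient conditions for $m=2$ and at least four degrees of freedom. Other designs solve or avoid the equations under structural assumptions on the system~\cite{AOAM,Donaire}. We know of no published existence theorem for arbitrary $m$ that is free of such assumptions.

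Gharesifard~\cite{G} proposed to allow indefinite closed-loop metrics. He showed that, for $m=1$, a very simple family of solutions of the energy shaping equations then suffices to make the linearized closed loop a system of harmonic oscillators. This leaves two questions. The first is whether the nonlinear closed loop can be made stable. An indefinite energy is not a Lyapunov function, and Cherry's example shows that a stable linearization does not imply stability in this situation~\cite{MHO}. The second is whether indefinite metrics help when $m>1$.

In this paper we answer both questions affirmatively, allowing the gyroscopic force to be periodic in time. Suppose that the system is linearly controllable and that the controls act on coordinates $y^1,\dots,y^r$, where $r\ge2$. Theorem~\ref{thm:main} states that the equilibrium is made Lyapunov stable by a force
\[
u=-k\ddot y-\kappa y+B(t,\dot y)\dot y .
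\]
Here $k$ and $\kappa$ are constant symmetric matrices, and $B$ is skew-symmetric, affine in $\dot y$ and periodic in $t$ with any prescribed period. The closed-loop metric has exactly one negative direction, however many unstable modes the system has. The closed-loop energy $E$ is conserved, and the squared distance of a small motion from the equilibrium is asymptotically bounded by a constant times $|E|$. In particular, small motions of zero energy converge to the equilibrium.

The reason is a controllability theorem for workless forces. With a positive-definite metric a gyroscopic force rotates the velocity, whereas with a Lorentzian metric it can apply a Lorentz boost. Boosts amplify the coupling between actuated and unactuated motions without bound. As a result, the period map of the closed loop can be given the finite jet of any energy-preserving map whose linear part lies in the identity component of the orthogonal group (Theorem~\ref{thm:jets}). If $B$ may depend on the whole state, the map itself can be realized (Theorem~\ref{thm:exact}). We also show that, when $r\ge3$ and two negative directions are allowed, one law stabilizes an open set of systems (Proposition~\ref{prop:robust}).

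These results have three limitations. The usual formulation of energy shaping is autonomous, and we do not settle the existence question in that formulation. The energy is indefinite, so damping has to be injected with a variable sign. Finally, the results are local, and we give no bounds on the gains or on the region of stability.

Several of our tools come from elsewhere. Stabilization of a saddle of the energy by gyroscopic forces goes back, for linear systems, to Thomson and Tait~\cite{TT}. Workless feedback is used for fully actuated robots in~\cite{LH}, and periodic memoryless output feedback is studied in~\cite{Brockett,MA}. Conjugating the drift by a hyperbolic control field to extract its extreme components is a technique of Jurdjevic and Kupka~\cite{JK}. The use of regular controls to build periodic feedback follows Coron~\cite{Coron}; see also~\cite{SJ,Sontag}. Agrachev and Caponigro~\cite{AC} realize diffeomorphisms by feedback for driftless systems. Decreasing a second quantity at fixed energy is known in fluid mechanics as selective decay~\cite{GH}.

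Section~\ref{sec:problem} states the problem. Section~\ref{sec:control} constructs the closed-loop energy and proves the controllability results. Section~\ref{sec:stab} contains the stabilization theorems, and Section~\ref{sec:example} gives the example.

\medskip\noindent
\textbf{Notation.} Smooth means $C^\infty$. If $\mathbb G$ is a nondegenerate bilinear form, then $\mathbb G^\sharp$ is the associated map from covectors to vectors. Let $Z$ be a vector space with a nondegenerate symmetric form $\langle\cdot,\cdot\rangle$. We write $\SO_0(Z)$ for the identity component of its orthogonal group. The Lie algebra $\mathfrak{so}(Z)$ is spanned by the maps
\[
(u\wedge v)z=\langle v,z\rangle u-\langle u,z\rangle v ,
\]
and $[X,u\wedge v]=Xu\wedge v+u\wedge Xv$ for $X\in\mathfrak{so}(Z)$. For subspaces $U,U'\subset Z$, the span of the maps $u\wedge u'$ with $u\in U$ and $u'\in U'$ is denoted by $U\wedge U'$.

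\section{Statement of the energy shaping problem}\label{sec:problem}
Let $\Sol=(\mathsf Q,\Gol,\Vol,\Wol)$ be a smooth simple mechanical control system with no external force. Thus $\mathsf Q$ is an $n$-dimensional manifold, $\Gol$ is a Riemannian metric, $\Vol$ is a function, and $\Wol\subset\mathsf T^*\mathsf Q$ is a subbundle of rank $r$, with $1\le r<n$. The degree of underactuation is $m=n-r$. The equations of motion are
\[
\mathcal E(\subscr{L}{ol})=u\in\Wol,\qquad
\subscr{L}{ol}=\tfrac12\Gol(\dot q,\dot q)-\Vol(q),\qquad
\mathcal E(L)=\frac{d}{dt}\frac{\partial L}{\partial\dot q}-\frac{\partial L}{\partial q}.
\]
We fix a critical point $q_0$ of $\Vol$. As in~\cite{G}, we assume throughout that $\Wol$ is integrable. We can then choose coordinates $(x^1,\dots,x^m,y^1,\dots,y^r)$, centered at $q_0$, in which $\Wol=\mathsf{span}\{dy^1,\dots,dy^r\}$. The system is \emph{linearly controllable} if its linearization at the zero vector $0_{q_0}\in\mathsf{TQ}$ is controllable.

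\begin{definition}\label{def:shaping}
Let $T>0$. A \emph{collocated energy shaping} of period $T$ consists of the following data, defined near the equilibrium:
\begin{enumerate}
\item a constant symmetric matrix $k$ such that $\Gcl=\Gol+\sum k_{\alpha\beta}\,dy^\alpha\otimes dy^\beta$ is nondegenerate at $q_0$;
\item a smooth function $\varphi(y)$ with $d\varphi(0)=0$, which defines $\Vcl=\Vol+\varphi$;
\item a smooth force $\mathcal F(t,q,\dot q)\in\Wol$ that is $T$-periodic in $t$ and \emph{gyroscopic}, which means that it annihilates $\dot q$.
\end{enumerate}
The \emph{closed loop} is the forced mechanical system
\begin{equation}\label{eq:closed}
\mathcal E(\subscr{L}{cl})=\mathcal F,\qquad \subscr{L}{cl}=\tfrac12\Gcl(\dot q,\dot q)-\Vcl(q).
\end{equation}
\end{definition}

There are no matching conditions to check. Indeed, \eqref{eq:closed} is the open-loop equation with the control
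\begin{equation}\label{eq:law}
u=\mathcal F-\sum k_{\alpha\beta}\,\ddot y^\beta\,dy^\alpha-d\varphi\ \in\ \Wol .
\end{equation}
Since $\Gcl$ is nondegenerate, \eqref{eq:closed} can be solved for $\ddot q$, and substitution turns \eqref{eq:law} into a smooth periodic state feedback. In the language of the $\lambda$-method, $\lambda$ is the identity on the unactuated directions. Up to a constant factor, this is the choice made in~\cite{G}.

The closed loop has an equilibrium at $0_{q_0}$ and conserves
\[
E=\tfrac12\Gcl(\dot q,\dot q)+\Vcl(q)-\Vcl(q_0).
\]
Its \emph{period map} $P$ is the germ at $0_{q_0}$ of its flow from time $0$ to time $T$. Our problem is to choose the data so that the equilibrium is stable. On the set $y=0$ the potential is changed only by a constant, so in general $E$ cannot have a minimum at the equilibrium.

We mostly use the linear and quadratic gyroscopic forces
\begin{equation}\label{eq:gyro}
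\mathcal F=\sum_{\alpha<\beta}b_{\alpha\beta}(t)\,(\dot y^\beta dy^\alpha-\dot y^\alpha dy^\beta)
+c(t)\,\dot y^1(\dot y^2dy^1-\dot y^1dy^2).
\end{equation}

\section{Some controllability results}\label{sec:control}
Throughout this section $\Sol$ is linearly controllable and $r\ge2$. We regard the coefficients in \eqref{eq:gyro} as controls that steer a jet of the closed-loop flow.

\subsection{The closed-loop energy}
Let $D\subset\mathsf T_{q_0}\mathsf Q$ be the common kernel of the $dy^\alpha$. Let $Y_1,\dots,Y_r$ be the basis of the $\Gol$-orthogonal complement of $D$ for which $dy^\alpha(Y_\beta)=\delta^\alpha_\beta$. Fix signs $\sigma_1=1$, $\sigma_2=-1$ and $\sigma_3,\dots,\sigma_r\in\{\pm1\}$. For a real parameter $\tau$, put
\begin{equation}\label{eq:choice}
\begin{aligned}
k&=\mathrm{diag}(\sigma_1,\dots,\sigma_r)-\big(\Gol(Y_\alpha,Y_\beta)\big),\\
\kappa&=\mathrm{diag}(1,-2,0,\dots,0)+\tau I-\big(\Hess(\Vol)(q_0)(Y_\alpha,Y_\beta)\big),
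\end{aligned}
\end{equation}
and $\varphi=\frac12\sum\kappa_{\alpha\beta}y^\alpha y^\beta$. At $q_0$ the form $\Gcl$ is positive-definite on $D$, the $Y_\alpha$ are orthogonal to $D$, and $\Gcl(Y_\alpha,Y_\beta)=\sigma_\alpha\delta_{\alpha\beta}$. Hence $\Gcl$ is nondegenerate near $q_0$. It is Lorentzian if $\sigma_\alpha=1$ for all $\alpha\ge3$.

\begin{lemma}\label{lem:nondeg}
The form $H_\tau=\Hess(\Vcl)(q_0)$ is nondegenerate for all but finitely many $\tau$.
\end{lemma}
\begin{proof}
We have $H_\tau=H_0+\tau\sum dy^\alpha\otimes dy^\alpha$. Suppose that the polynomial $\det H_\tau$ vanishes identically. Then $H_{\mathrm i}(v,\cdot)=0$ for some complex vector $v\ne0$, where $\mathrm i=\sqrt{-1}$. The imaginary part of $H_{\mathrm i}(v,\bar v)$ is $\sum|dy^\alpha(v)|^2$, so $dy^\alpha(v)=0$ for all $\alpha$. Taking the real or imaginary part of $v$, we find a nonzero $X\in D$ with $\Hess(\Vol)(q_0)(X,\cdot)=0$. The linearized open loop then conserves $\Gol(X,\dot q)$ under all controls, which contradicts linear controllability.
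\end{proof}

Fix $\tau$ with $|\tau|<\frac12$ such that $H=H_\tau$ is nondegenerate. This choice does not involve the signs $\sigma_\alpha$. The tangent space of $\mathsf{TQ}$ at $0_{q_0}$ is $Z=\mathsf T_{q_0}\mathsf Q\times\mathsf T_{q_0}\mathsf Q$, and the Hessian of $E$ is the nondegenerate form
\[
\langle(q,v),(q',v')\rangle=H(q,q')+\Gcl(v,v').
\]
By the Morse lemma there is a $Z$-valued chart $z$, centered at $0_{q_0}$ and with derivative the identity there, in which $E=\frac12\langle z,z\rangle$. We use this chart from now on.

With the force \eqref{eq:gyro}, the closed loop is
\begin{equation}\label{eq:fields}
\dot z=f_0(z)+\sum_{\alpha<\beta}b_{\alpha\beta}(t)f_{\alpha\beta}(z)+c(t)f_*(z),
\end{equation}
and each of these vector fields satisfies $\langle f(z),z\rangle=0$. Put $e_\alpha=(0,Y_\alpha)$ and $S=\mathsf{span}\{e_1,\dots,e_r\}$. At $q_0$ we have $\Gcl^\sharp dy^\alpha=\sigma_\alpha Y_\alpha$, and the linear part of $\dot y^\alpha$ is $\sigma_\alpha\langle e_\alpha,z\rangle$. Therefore
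\begin{equation}\label{eq:leading}
\begin{aligned}
f_0(z)&=Az+O(|z|^2), &\quad A(q,v)&=(v,-\Gcl^\sharp H(q,\cdot)),\\
f_{\alpha\beta}(z)&=\sigma_\alpha\sigma_\beta(e_\alpha\wedge e_\beta)z+O(|z|^2),\\
f_*(z)&=X_*(z)+O(|z|^3), & X_*(z)&=-\langle e_1,z\rangle(e_1\wedge e_2)z .
\end{aligned}
\end{equation}

The linear control system $\dot z\in Az+S$ has the same trajectories as the linearized open loop. Both consist of the curves with $\Gol(\ddot q,X)+\Hess(\Vol)(q_0)(q,X)=0$ for all $X\in D$. Hence
\begin{equation}\label{eq:kalman}
\text{no proper $A$-invariant subspace of $Z$ contains $S$.}
\end{equation}

\subsection{Two algebraic lemmas}
Put
\[
e_\pm=(e_1\pm e_2)/\sqrt2,\qquad a_\pm=Ae_\pm,\qquad \Pi=\mathsf{span}\{e_+,e_-\}.
\]
Since $Ae_\alpha=(Y_\alpha,0)$, we have
\[
\langle e_\pm,e_\pm\rangle=0,\quad \langle e_+,e_-\rangle=1,\quad a_\pm\in\Pi^\perp,\quad
\langle a_\pm,a_\pm\rangle=\tau-\tfrac12\ne0 .
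\]
The element $\Theta=e_+\wedge e_-$ of $S\wedge S$ satisfies $\Theta e_\pm=\pm e_\pm$ and vanishes on $\Pi^\perp$. It generates the boosts mentioned in the introduction.

The operator $\ad\Theta$ is diagonalizable on $\mathfrak{so}(Z)$, with eigenvalues $\pm1$ and $0$ and eigenspaces
\[
\fs_\pm=\Pi^\perp\wedge e_\pm,\qquad \fs_0=\mathbb R\Theta\oplus(\Pi^\perp\wedge\Pi^\perp).
\]
The corresponding components of $A$ are
\[
A_+=a_-\wedge e_+,\qquad A_-=a_+\wedge e_-,\qquad A_0=A-A_+-A_- ,
\]
because $A_0$ so defined vanishes on $\Pi$. Moreover,
\begin{equation}\label{eq:elliptic}
A_++A_-=Ae_1\wedge e_1-Ae_2\wedge e_2 .
\end{equation}
The plane spanned by $e_1,Ae_1$ is positive-definite, the plane spanned by $e_2,Ae_2$ is negative-definite, and the two planes are orthogonal. So the one-parameter group generated by \eqref{eq:elliptic} lies in a compact torus.

\begin{lemma}\label{lem:linear}
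Let $\mathfrak h$ be a Lie subalgebra of $\mathfrak{so}(Z)$ that contains $S\wedge S$, $A_+$ and $A_-$, and suppose that $[A_0,\mathfrak h\cap\fs_\pm]\subset\mathfrak h$. Then $\mathfrak h=\mathfrak{so}(Z)$.
\end{lemma}
\begin{proof}
Let $U_\pm=\{u\in\Pi^\perp\mid u\wedge e_\pm\in\mathfrak h\}$. The space $U_\pm$ is $A_0$-invariant and contains $a_\mp$ and $e_3,\dots,e_r$. For $u,v\in\Pi^\perp$ we have
\begin{equation}\label{eq:bracket}
[u\wedge e_+,v\wedge e_-]=v\wedge u-\langle u,v\rangle\Theta .
\end{equation}
Hence $a_+\wedge a_-\in\mathfrak h$. This map vanishes on $\Pi$, so it preserves $U_+$ and $U_-$. Now
\[
(a_+\wedge a_-)a_-=\langle a_-,a_-\rangle a_+-\langle a_+,a_-\rangle a_-
\]
and $\langle a_-,a_-\rangle\ne0$, so $a_+\in U_+$. In the same way $a_-\in U_-$. Thus $A\Pi\subset U_\pm$.

Since $A_++A_-$ maps $\Pi^\perp$ into $\Pi$, the space $\Pi\oplus U_\pm$ is $A$-invariant. It contains $S$, so $U_\pm=\Pi^\perp$ by \eqref{eq:kalman}. Therefore $\fs_\pm\subset\mathfrak h$, and \eqref{eq:bracket} gives $\fs_0\subset\mathfrak h$.
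\end{proof}

For $j\ge1$, let $\fg_j$ be the space of homogeneous polynomial vector fields $X$ of degree $j$ on $Z$ with $\langle X(z),z\rangle=0$. Then $\fg_1=\mathfrak{so}(Z)$, $X_*\in\fg_2$ and $[\fg_i,\fg_j]\subset\fg_{i+j-1}$.

\begin{lemma}\label{lem:generate}
The Lie algebra $\bigoplus_{j\ge1}\fg_j$ is generated by $\fg_1$ and $X_*$.
\end{lemma}
\begin{proof}
We may complexify. Choose coordinates with $\langle z,z\rangle=\sum z_i^2$, in which $z_1$ and $z_2$ are multiples of $\langle e_1,z\rangle$ and $\langle e_2,z\rangle$. Put $L_{ij}=z_i\partial_j-z_j\partial_i$ and $L=L_{12}$. Then $X_*$ is a nonzero multiple of $z_1L$.

We first show that $z_1^jL$ generates $\fg_{j+1}$ as a module over $\fg_1$, or equivalently over $\SO(2n,\mathbb C)$. Identify vector fields with one-forms, and let $\iota$ denote contraction with $\sum z_i\partial_i$. The field $z_1^jL$ becomes $z_1^j(z_1dz_2-z_2dz_1)$. The group is transitive on orthonormal pairs. So the submodule generated by this form contains
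\[
\xi^j(\xi\,d\eta-\eta\,d\xi)
\]
for generic linear forms $\xi,\eta$, and by continuity for all of them. On one-forms with homogeneous coefficients of degree $j+1$, the map $\omega\mapsto\omega-d(\iota\omega)/(j+2)$ is a projection onto $\ker\iota=\fg_{j+1}$. The forms $\xi^{j+1}d\eta$ span its domain, and their images are $\frac{j+1}{j+2}\xi^j(\xi\,d\eta-\eta\,d\xi)$. This proves the assertion. In particular, $X_*$ generates the module $\fg_2$.

It remains to show, for $j\ge1$, that $z_1^{j+1}L$ lies in the submodule $\mathcal M_j$ spanned by $[\fg_2,\fg_{j+1}]$. The identity $[fL,gL]=(fLg-gLf)L$ gives
\begin{align*}
[z_1^jL,z_2L]&=(z_1^{j+1}+jz_1^{j-1}z_2^2)L,\\
[z_1L,z_1^{j-1}z_2L]&=(z_1^{j+1}+(2-j)z_1^{j-1}z_2^2)L .
\end{align*}
This settles the case $j\ge2$, and shows that $(z_1^2+z_2^2)L\in\mathcal M_1$. Next, $[z_3L,z_2L]=z_1z_3L$ lies in $\mathcal M_1$, and so does $z_1z_3L_{23}$, by a permutation of the indices. Since
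\[
[L_{13},z_1z_3L]=(z_1^2-z_3^2)L+z_1z_3L_{23},
\]
we get $(z_1^2-z_3^2)L\in\mathcal M_1$. Likewise $(z_2^2-z_3^2)L\in\mathcal M_1$. Together with $(z_1^2+z_2^2)L$, these two fields give $z_1^2L\in\mathcal M_1$.
\end{proof}

\subsection{Controllability on the group of energy-preserving jets}
Fix $p\ge1$. Let $\mathsf G^p$ be the group of $p$-jets at $0$ of local diffeomorphisms $\Psi$ of $Z$ such that
\[
\Psi(0)=0,\qquad D\Psi(0)\in\SO_0(Z),\qquad E\circ\Psi=E+O(|z|^{p+2}).
\]
It is a closed subgroup of the matrix group of all invertible $p$-jets fixing $0$. Its Lie algebra is $\fg^p=\fg_1\oplus\dots\oplus\fg_p$. The bracket is the negative of the truncated bracket of vector fields, so that on $\fg_1$ it is the matrix commutator. The group is connected, because the jets of
\begin{equation}\label{eq:scale}
\Psi_\varepsilon(z)=\varepsilon^{-1}\Psi(\varepsilon z)
\end{equation}
lie in $\mathsf G^p$, depend polynomially on $\varepsilon$, and reduce to $D\Psi(0)$ at $\varepsilon=0$.

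Let $\fc=(S\wedge S)+\mathbb RX_*\subset\fg^p$, where $X_*$ is omitted if $p=1$. Consider the right-invariant system
\begin{equation}\label{eq:group}
\dot g=(A+w(t))\,g,\qquad g(0)=\mathrm{id},\qquad w\in L^2([0,T],\fc).
\end{equation}
This is a linear matrix equation, so the trajectory depends smoothly on $w$. The differential of the endpoint map $w\mapsto g(T)$ is
\[
w'\longmapsto g(T)\int_0^T\Ad(g(t)^{-1})\,w'(t)\,dt .
\]
We call $w$ \emph{regular} if this map is onto, that is, if the spaces $\Ad(g(t)^{-1})\fc$ span $\fg^p$. Let $M(t)$ be the linear part of $g(t)$, and put $u_t=M(t)^{-1}e_1$. We call $w$ \emph{rich} if the maps $\langle u_t,\cdot\rangle u_t$ span the space of self-adjoint operators on $Z$. Both properties are open in $L^2$ and persist when the control is extended to a longer interval.

\begin{proposition}\label{prop:control}
For every $T>0$ and $g_*\in\mathsf G^p$ there is a smooth, regular and rich control, with compact support in $(0,T)$, for which $g(T)=g_*$.
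\end{proposition}
\begin{proof}
Let $\mathcal R(t)$ be the set of points reachable at time $t$.

\emph{Step 1: $\mathcal R(t)$ is dense for every $t>0$.}
Let $\Gamma$ be the set of limits of sequences $g_j\in\mathcal R(t_j)$ with $t_j\to0$. It is a closed subsemigroup of $\mathsf G^p$ containing the identity. By the Trotter product formula,
\[
\mathcal L=\{X\in\fg^p\mid \exp(sX)\in\Gamma\text{ for all }s\ge0\}
\]
is a closed convex cone. It is invariant under the adjoint action of the closed subgroup $\Gamma_0=\Gamma\cap\Gamma^{-1}$, whose Lie algebra is $\fe=\mathcal L\cap(-\mathcal L)$. For $X\in\fc$, the point $\exp(tA+X)\in\mathcal R(t)$ tends to $\exp X$ as $t\to0$. Hence $\fc\subset\fe$.

We claim that, for $\gamma\in\Gamma_0\cap\SO_0(Z)$, the components of $\Ad(\gamma)A$ in $\fs_+$ and $\fs_-$ belong to $\mathcal L$. Let $X$ be the component in $\fs_\pm$, and put $\gamma_j=\exp(\pm j\Theta)\gamma\in\Gamma_0$. Then $e^{-j}\Ad(\gamma_j)A\to X$, so
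\[
\gamma_j\exp(se^{-j}A)\gamma_j^{-1}\longrightarrow\exp(sX),\qquad s\ge0 .
\]
For fixed $j$, the left side can be approximated arbitrarily well by points reachable in time at most $se^{-j}+1/j$. This proves the claim.

With $\gamma=\mathrm{id}$ we obtain $A_\pm\in\mathcal L$, and hence $A_++A_-\in\mathcal L$. The one-parameter group generated by $A_++A_-$ lies in a compact torus, so it is contained in the closure of its positive half. Thus $-A_+-A_-\in\mathcal L$. Applying $e^{-j}\Ad(\exp(\pm j\Theta))$ and letting $j\to\infty$ gives $-A_\pm\in\mathcal L$. Therefore $A_\pm\in\fe$.

Now let $N\in\fe\cap\fs_\pm$ and take $\gamma=\exp N$. The claim gives
\[
A_\pm+[N,A_0]+\tfrac12[N,[N,A_\mp]]\in\mathcal L .
\]
The first and last terms lie in $\fe$, so $[N,A_0]\in\mathcal L$. Replacing $N$ by $-N$ gives $[N,A_0]\in\fe$. Lemma~\ref{lem:linear}, applied to $\fe\cap\fg_1$, shows that $\fg_1\subset\fe$, and Lemma~\ref{lem:generate} then gives $\fe=\fg^p$. Since $\mathsf G^p$ is connected, $\Gamma=\mathsf G^p$. Extending controls by zero up to time $t$, we see that the closure of $\mathcal R(t)$ contains $\exp(tA)\Gamma=\mathsf G^p$.

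\emph{Step 2: there is a regular control of any duration $t_1>0$.}
Among piecewise constant controls of duration less than $t_1$, choose one for which the span $U$ of the spaces $\Ad(g(t)^{-1})\fc$ has maximal dimension. Let $\bar g$ be its endpoint. Extending the control for a short time cannot enlarge $U$. Hence, for $X_1,\dots,X_l\in A+\fc$ and small $s_1,\dots,s_l\ge0$,
\[
e^{-s_1\ad X_1}\cdots e^{-s_l\ad X_l}\,\fc\subset\Ad(\bar g)U .
\]
Differentiating in the $s_i$ shows that $\Ad(\bar g)U$ contains the smallest subspace $\mathfrak i\supset\fc$ invariant under $\ad A$ and $\ad\fc$.

The space $\mathfrak i$ is an ideal of the Lie algebra generated by $A$ and $\fc$, and so it is a subalgebra. It contains $[\Theta,A]=A_+-A_-$ and $[\Theta,[\Theta,A]]=A_++A_-$, and it is therefore invariant under $\ad A_0$. Lemmas~\ref{lem:linear} and~\ref{lem:generate} give $\mathfrak i=\fg^p$. So the control is regular, and we extend it by zero up to time $t_1$.

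\emph{Step 3: reaching $g_*$.}
The positive multiples of the vectors $Me_1$, $M\in\SO_0(Z)$, fill an open set, so no nonzero quadratic form vanishes on all these vectors. Hence there are finitely many $M_i\in\SO_0(Z)$ such that the maps $\langle M_i^{-1}e_1,\cdot\rangle M_i^{-1}e_1$ span the self-adjoint operators. By Step~1 some trajectory on $[0,T/3]$ passes as close as we wish to all the $M_i$, and its control is then rich. Follow it by a regular control of duration $T/3$.

The resulting control on $[0,2T/3]$ is regular and rich. So are all nearby controls, and their endpoints contain a nonempty open set $O$. By Step~1, $\mathcal R(T/3)$ meets $g_*O^{-1}$. This gives a regular and rich control $w$ on $[0,T]$ with endpoint $g_*$.

Finally, $C_c^\infty((0,T),\fc)$ is dense in $L^2$. It therefore has a finite-dimensional subspace $F$ on which the differential of the endpoint map at $w$ is an isomorphism. Let $\tilde w\in C_c^\infty((0,T),\fc)$ be close to $w$. By the implicit function theorem, adding a small element of $F$ to $\tilde w$ restores the endpoint $g_*$. The control so obtained is still regular and rich.
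\end{proof}

\section{Stabilization of systems with any degree of underactuation}\label{sec:stab}
We proceed in two steps.
\begin{enumerate}
\item We show that every element of $\mathsf G^p$ is the jet of a period map.
\item We exhibit a $3$-jet which, together with exact conservation of $E$, forces stability.
\end{enumerate}

\begin{theorem}\label{thm:jets}
Let $\Sol$ be linearly controllable, with $\Wol$ integrable of rank $r\ge2$, and let $k$ and $\varphi$ be as in Section~\ref{sec:control}. For every $T>0$, $p\ge1$ and $\Psi\in\mathsf G^p$, there is a force \eqref{eq:gyro}, with smooth $T$-periodic coefficients, for which the $p$-jet of the period map is $\Psi$.
\end{theorem}
\begin{proof}
In \eqref{eq:fields} substitute $z=\varepsilon\zeta$ and $c=\tilde c/\varepsilon$. This gives
\[
\dot\zeta=\varepsilon^{-1}f_0(\varepsilon\zeta)+\sum_{\alpha<\beta}b_{\alpha\beta}(t)\,\varepsilon^{-1}f_{\alpha\beta}(\varepsilon\zeta)+\tilde c(t)\,\varepsilon^{-2}f_*(\varepsilon\zeta).
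\]
Since $E$ is quadratic, the $p$-jets of these vector fields lie in $\fg^p$. By \eqref{eq:leading} they are polynomial in $\varepsilon$. The $p$-jet of the flow thus obeys a right-invariant system on $\mathsf G^p$ that depends smoothly on $\varepsilon$. At $\varepsilon=0$ it is \eqref{eq:group}, with $w=\sum b_{\alpha\beta}\sigma_\alpha\sigma_\beta\,e_\alpha\wedge e_\beta+\tilde cX_*$. (If $p=1$ we take $\tilde c=0$.) Denote its endpoint by $\mathsf{End}(w,\varepsilon)$.

Let $w_0$ be the control given by Proposition~\ref{prop:control} for $g_*=D\Psi(0)$. Choose a finite-dimensional subspace $F\subset C_c^\infty((0,T),\fc)$ on which the differential of $\mathsf{End}(\cdot,0)$ at $w_0$ is an isomorphism. By the implicit function theorem, the equation
\[
\mathsf{End}(w,\varepsilon)=\Psi_\varepsilon
\]
has a solution $w_\varepsilon\in w_0+F$ for small $\varepsilon$, and $w_\varepsilon\to w_0$ as $\varepsilon\to0$.

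Fix a small $\varepsilon>0$ and extend the corresponding coefficients periodically. They are smooth because they vanish near $0$ and $T$. In the notation \eqref{eq:scale}, the period map of the rescaled system is $P_\varepsilon$. Its $p$-jet is $\Psi_\varepsilon$, so the $p$-jet of $P$ is $\Psi$.
\end{proof}

The rescaling does not change the linear terms, and $w_\varepsilon$ is rich for small $\varepsilon$. We may therefore assume that the fundamental matrix $M(t)$ of the linearized closed loop has the spanning property in the definition of richness.

Choose an orthogonal splitting $Z=Z_+\oplus Z_-$ into a positive-definite and a negative-definite subspace. Let $|\cdot|$ be the Euclidean norm for which
\[
|z|^2=|z_+|^2+|z_-|^2,\qquad 2E=|z_+|^2-|z_-|^2 .
\]
The cubic vector field
\begin{equation}\label{eq:cubic}
\dot z_+=-|z_-|^2z_+,\qquad \dot z_-=-|z_+|^2z_-
\end{equation}
removes positive and negative energy at equal rates, and so belongs to $\fg_3$. Let $\Psi_*\in\mathsf G^3$ be the $3$-jet of its time-one map. Any smooth map $P$ with this $3$-jet satisfies
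\begin{equation}\label{eq:decrease}
|P(z)|^2-|z|^2=-4|z_+|^2|z_-|^2+O(|z|^5)=-\big(|z|^4-4E^2\big)+O(|z|^5).
\end{equation}
Thus the norm decreases near the cone $E=0$, while away from that cone it is bounded in terms of the conserved energy. The next lemma makes this precise.

\begin{lemma}\label{lem:stable}
Consider a smooth $T$-periodic system with an equilibrium at $0$, a first integral $E(z)=O(|z|^2)$ and period map $P$. Let $J$ be a function comparable to $|z|^2$ near $0$. Suppose that, near $0$,
\begin{equation}\label{eq:J}
J\circ P\le\tfrac32J,\qquad\text{and}\qquad J\circ P\le J-\tfrac12J^2\quad\text{wherever } J\ge4|E| .
\end{equation}
Then there are $C,\rho>0$ such that every solution with $|z(t_0)|<\rho$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{eq:estimate}
|z(t)|^2\le C\left(|E(z(t_0))|+\frac{|z(t_0)|^2}{1+(t-t_0)|z(t_0)|^2}\right).
\end{equation}
In particular, the equilibrium is uniformly Lyapunov stable.
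\end{lemma}
\begin{proof}
The function $\theta(s)=s/(1+s/2)$ is increasing on $[0,\infty)$ and satisfies $s-s^2/2\le\theta(s)\le s$. Its $j$th iterate is $s/(1+js/2)$. By \eqref{eq:J}, $J\circ P\le\max\{6|E|,\theta\circ J\}$ near $0$. Since $E\circ P=E$, induction gives
\[
J(P^j(z))\le\max\left\{6|E(z)|,\ \frac{J(z)}{1+jJ(z)/2}\right\}.
\]
The right side is $O(|z|^2)$ uniformly in $j$. So for small $z$ the iterates never leave the neighborhood where \eqref{eq:J} holds, and the induction continues for all $j$.

Near $0$, the flow over a time interval of length at most $T$ changes $|z|$ by at most a fixed factor. The interval $[t_0,t]$ consists of $j\ge(t-t_0)/T-2$ full periods and at most two shorter intervals. This gives \eqref{eq:estimate}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Sol$ be a smooth simple mechanical control system, of any degree of underactuation, that is linearly controllable at the equilibrium $q_0$. Suppose that $\Wol$ is integrable and has rank at least two. Then there are a constant matrix $k$ and a quadratic function $\varphi$, with $\Gcl$ Lorentzian near $q_0$, such that the following holds for every $T>0$.
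\begin{enumerate}
\item There is a gyroscopic force \eqref{eq:gyro}, with smooth $T$-periodic coefficients, for which the closed loop conserves $E$ and the equilibrium is uniformly Lyapunov stable. All solutions starting near the equilibrium satisfy \eqref{eq:estimate}.
\item There is a smooth $T$-periodic function $\eta$ such that adding the force $\delta\,\eta(t)\,\dot y^1dy^1$ to this closed loop makes the equilibrium locally exponentially stable, for every sufficiently small $\delta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k$ and $\varphi$ from Section~\ref{sec:control}, with $\sigma_\alpha=1$ for $\alpha\ge3$. Apply Theorem~\ref{thm:jets} with $p=3$ and $\Psi=\Psi_*$. Where $|z|^2\ge4|E|$ we have $|z|^4-4E^2\ge\frac34|z|^4$. So \eqref{eq:decrease} implies \eqref{eq:J} near $0$ for $J=|z|^2$, and Lemma~\ref{lem:stable} gives the first statement.

The force in the second statement adds $\delta\eta(t)\langle e_1,z\rangle e_1$ to the linearized closed loop. Since $M(T)=I$ and each $M(t)$ preserves $\langle\cdot,\cdot\rangle$, the monodromy matrix becomes
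\[
I+\delta\int_0^T\eta(t)\,\langle u_t,\cdot\rangle u_t\,dt+O(\delta^2),\qquad u_t=M(t)^{-1}e_1 .
\]
By richness there is $\eta\in C_c^\infty(0,T)$ for which the integral equals $-I$. We extend it periodically. For small $\delta>0$ all Floquet multipliers then lie in the open unit disc, which implies local exponential stability.
\end{proof}

Since $|z|^2\ge2|E|$, the term $|E|$ in \eqref{eq:estimate} cannot be omitted. The function $\eta$ must change sign. Otherwise $E$ would be monotone along solutions, and either the solutions of positive energy or those of negative energy could not tend to the equilibrium.

The law \eqref{eq:law} conserves a closed-loop energy for every metric and potential to which it is applied. With three actuators, stability can be made to survive small changes of the system as well, without any damping.

\begin{proposition}\label{prop:robust}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $r\ge3$, and let $T>0$. There is a law \eqref{eq:law}, with a $T$-periodic force \eqref{eq:gyro} and with $\Gcl$ of index one or two, that has the following property. For every metric and potential sufficiently $C^\infty$-close to $\Gol$ and $\Vol$ on a compact neighborhood of $q_0$, the same law gives a closed loop with a uniformly Lyapunov stable equilibrium near $0_{q_0}$.
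\end{proposition}
\begin{proof}
Take $\sigma_\alpha=1$ for $\alpha\ge4$. Changing $\sigma_3$ changes $\dim Z_-$ by one, so we can make $\dim Z_-$ and $\dim Z_+$ even. Let $R\in\SO_0(Z)$ equal $-I$ on $Z_-$ and rotate each plane of an orthogonal decomposition of $Z_+$ by $9\pi/10$. No product of three eigenvalues of $R$ equals $1$. By Theorem~\ref{thm:jets} we can give the period map the $3$-jet $R\circ\Psi_*$. Since $R$ preserves $|\cdot|$, equation \eqref{eq:decrease} still holds.

For a nearby system, the closed-loop potential has a nondegenerate critical point near $q_0$, and this gives an equilibrium. Translate the chart $z$ to it and normalize the new energy $E'$ to vanish there. The Hessian of $E'$ is close to $\langle\cdot,\cdot\rangle$, and the $3$-jet of the new period map $P'$ is close to $R\circ\Psi_*$.

The map $R'=DP'(0)$ preserves the Hessian of $E'$. It has spectral subspaces $Z'_\pm$ close to $Z_\pm$, on which this Hessian is definite. Take the direct sum of the restriction of the Hessian to $Z'_+$ and the negative of its restriction to $Z'_-$. This is an $R'$-invariant quadratic form $J_2$ close to $|z|^2$.

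The cubic part of $J_2\circ P'-J_2$ is small, and the operator $\psi\mapsto\psi\circ R'-\psi$ on cubic forms has a uniformly bounded inverse. So there is a small cubic form $J_3$ such that $J=J_2+J_3$ satisfies
\[
J\circ P'-J=K_4(z)+O(|z|^5),
\]
where the quartic form $K_4$ is close to $-(|z|^4-\langle z,z\rangle^2)$. If the perturbation and $z$ are small, then $J\ge4|E'|$ implies $|\langle z,z\rangle|\le\frac35|z|^2$. Hence \eqref{eq:J} holds for $P'$ and $E'$, and Lemma~\ref{lem:stable} applies.
\end{proof}

If the gyroscopic force may depend on the whole state, the achievable period maps can be described completely.

\begin{theorem}\label{thm:exact}
Let $\Sol$, $k$ and $\varphi$ be as in Theorem~\ref{thm:jets}, and let $T>0$. A germ $\Psi$ of a smooth diffeomorphism fixing $0$ is the period map for some smooth $T$-periodic gyroscopic force with values in $\Wol$ if and only if $E\circ\Psi=E$ and $D\Psi(0)\in\SO_0(Z)$. In particular, all motions near the equilibrium can be made $T$-periodic.
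\end{theorem}
\begin{proof}
The conditions are necessary because the flow preserves $E$ and starts at the identity.

For sufficiency, we first observe that every smooth vector field with $\langle f(z),z\rangle=0$ can be written near $0$ as $f(z)=\hat f(z)z$, where
\[
\hat f(z)=\int_0^1s\big(Df(sz)-Df(sz)^*\big)\,ds\in\mathfrak{so}(Z)
\]
and $*$ denotes the adjoint. Indeed, differentiating $\langle f(z),z\rangle=0$ gives $Df(z)^*z=-f(z)$, so the integrand applied to $z$ equals $\frac{d}{ds}(sf(sz))$. Note that $\hat f(0)=Df(0)$.

The maps $\Psi_s$ of \eqref{eq:scale}, $0\le s\le1$, form a smooth isotopy preserving $E$. Let $X_s$ be its generating vector field, and solve
\[
\partial_sN_s(z)=\hat X_s(\Psi_s(z))\,N_s(z),\qquad N_0(z)=D\Psi(0).
\]
Then $N_s(z)z$ and $\Psi_s(z)$ solve the same linear initial value problem. Hence $\Psi(z)=N_1(z)z$, where $N_1$ is smooth with values in $\SO_0(Z)$ and $N_1(0)=D\Psi(0)$.

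For a parameter $\zeta\in Z$ near $0$, consider on $\SO_0(Z)$ the system
\[
\dot M=\Big(\hat f_0(M\zeta)+\sum_{\alpha<\beta}b_{\alpha\beta}(t)\hat f_{\alpha\beta}(M\zeta)\Big)M,\qquad M(0)=I .
\]
At $\zeta=0$ this is \eqref{eq:group} with $p=1$. Proposition~\ref{prop:control} and the implicit function theorem give smooth coefficients $b_{\alpha\beta}(t,\zeta)$, vanishing for $t$ outside a fixed compact subset of $(0,T)$, for which $M(T,\zeta)=N_1(\zeta)$.

The curve $\Phi_t(\zeta)=M(t,\zeta)\zeta$ solves \eqref{eq:fields} with these coefficients and $c=0$, and $\Phi_T=\Psi$. Since $D\Phi_t(0)=M(t,0)$ is invertible, $\Phi_t$ has a smooth local inverse on a neighborhood of $0$ that is independent of $t\in[0,T]$. The state-dependent coefficients $b_{\alpha\beta}(t,\Phi_t^{-1}(z))$, extended periodically, define the required force.
\end{proof}

Linear controllability is necessary in Theorems~\ref{thm:jets} and~\ref{thm:exact}, because every achievable $DP(0)$ preserves the controllable subspace, whereas $\SO_0(Z)$ acts irreducibly.

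We turn to systems with one actuator, for which every gyroscopic force in $\Wol$ vanishes.

\begin{corollary}\label{cor:one}
Let $\Sol$ be linearly controllable, with $\Wol$ integrable of rank one. The conclusions of Theorem~\ref{thm:main} hold for the product of $\Sol$ with one actuated free mass on a line.
\end{corollary}
\begin{proof}
The product is linearly controllable, and its control codistribution is integrable of rank two.
\end{proof}

For analytic systems with two degrees of freedom, which include the example of~\cite{G}, neither the auxiliary mass nor a gyroscopic force is needed for Lyapunov stability. This follows from Arnold's stability theorem~\cite{MHO}, which we use in the following form. Suppose that an analytic Hamiltonian with two degrees of freedom has the Birkhoff normal form $\omega_1I_1-\omega_2I_2+h(I_1,I_2)$ through order four, where $\omega_1,\omega_2>0$, the ratio $\omega_1/\omega_2$ is irrational, and $h$ is a quadratic form. If $h(\omega_2,\omega_1)\ne0$, then the equilibrium is Lyapunov stable.

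\begin{proposition}\label{prop:two}
Let $\Sol$ be analytic and linearly controllable, with $n=2$ and $r=1$. Then there is a collocated energy shaping with $\mathcal F=0$ and $\Gcl$ Lorentzian for which the equilibrium is Lyapunov stable.
\end{proposition}
\begin{proof}
Use analytic coordinates, and take $\varphi=\frac12\kappa y^2+\beta y^4$. After replacing $x$ by a linear combination of $x$ and $y$, the quadratic part of $\subscr{L}{cl}$ is
\[
\tfrac12(\dot x^2+\mu\dot y^2)-\tfrac12(v_{11}x^2+2v_{12}xy+\nu y^2).
\]
The numbers $\mu$ and $\nu$ are assigned freely through $k$ and $\kappa$, and $v_{12}\ne0$ by linear controllability. The squared frequencies are the roots of $(s-v_{11})(\mu s-\nu)=v_{12}^2$. Choose $\omega_1,\omega_2>0$ with irrational ratio and $\omega_i^2>v_{11}$, and put
\[
\mu=-\frac{v_{12}^2}{(\omega_1^2-v_{11})(\omega_2^2-v_{11})}<0,\qquad \nu=\mu(\omega_1^2+\omega_2^2-v_{11}).
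\]
Then the frequencies are $\omega_1$ and $\omega_2$. Since the metric is Lorentzian, the quadratic Hamiltonian is $\omega_1I_1-\omega_2I_2$ after relabeling.

The term $\beta y^4$ does not affect terms of order at most three. It therefore adds to $h$ the average of $\beta y^4$ over the torus with actions $(I_1,I_2)$. As $y$ is a nonzero linear form, the average of $y^4$ is positive at $(I_1,I_2)=(\omega_2,\omega_1)$. So $h(\omega_2,\omega_1)\ne0$ for all but one value of $\beta$.
\end{proof}

\section{Example}\label{sec:example}
Consider $m$ inverted pendula mounted side by side on one actuated cart. They have point masses $M_i$ and pairwise distinct lengths $l_i$. Let $y^1$ be the position of the cart, and let $y^2,\dots,y^r$ be the positions of $r-1\ge1$ further actuated free masses. Let $x^i$ be the horizontal displacement of the $i$th bob. At the upright equilibrium, the linearized unactuated equations are
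\[
\ddot x^i=\mu_i(x^i-y^1),\qquad \mu_i=\mathrm g/l_i>0,
\]
where $\mathrm g$ is the gravitational acceleration. We number the pendula so that $\mu_1<\dots<\mu_m$. The eigenvalues $\pm\sqrt{\mu_i}$ are simple and each mode is driven by $y^1$, so the system is linearly controllable. By Theorem~\ref{thm:main}, a periodic collocated energy shaping stabilizes it for every $m$.

We show that, if $m>r$, no collocated energy shaping with a time-independent force $\mathcal F$ does so. The linear part of such a force annihilates $\dot q$, so it equals $B\dot y$ for a skew-symmetric matrix $B$. For solutions proportional to $e^{\lambda t}$, the linearized actuated equations are
\[
K(\lambda)y+\Big(\sum_iM_i\mu_ix^i,0,\dots,0\Big)^T=0,\qquad K(\lambda)=\lambda^2K_2-\lambda B+K_0,
\]
with $K_0$ and $K_2$ symmetric. Since $K(-\lambda)=K(\lambda)^T$, the determinant of $K$ is a polynomial $\Delta(s)$ in $s=\lambda^2$. So is the minor $\Delta_1(s)$ obtained by deleting the first row and column, and $\deg\Delta_1\le r-1$. Up to a nonzero factor, the characteristic polynomial of the closed loop is
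\[
\chi(s)=\varpi(s)\Big(\Delta(s)-\Delta_1(s)\sum_{i=1}^m\frac{M_i\mu_i^2}{s-\mu_i}\Big),\qquad \varpi(s)=\prod_{i=1}^m(s-\mu_i).
\]

If the equilibrium is stable, $\chi$ has no positive root. The numbers
\[
\chi(\mu_i)=-M_i\mu_i^2\,\varpi'(\mu_i)\,\Delta_1(\mu_i)
\]
are then nonzero and of one sign. The signs of $\varpi'(\mu_i)$ alternate, so $\Delta_1$ changes sign at least $m-1$ times. This forces $m\le r$.

\medskip\noindent
\textbf{Remark.} Three pendula and one auxiliary mass thus already separate periodic from autonomous gyroscopic forces. The obstruction concerns the closed loops of Definition~\ref{def:shaping}. It does not exclude autonomous designs based on other solutions of the matching equations.

\section{Summary}
For a linearly controllable system with an integrable control codistribution of rank at least two, we gave an explicit Lorentzian closed-loop metric and a closed-loop potential for which periodic gyroscopic forces realize every energy-preserving period map with linear part in $\SO_0(Z)$. Forces that are linear and quadratic in the actuated velocities realize every finite jet of such a map. This gives Lyapunov stability with exact conservation of energy at any degree of underactuation, and a small periodic damping term of variable sign gives local exponential stability. We have not estimated the gains or the region of stability. We also leave open whether, for one degree of underactuation and $n\ge3$, Lyapunov stability can always be achieved with no gyroscopic force.

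\begin{thebibliography}{99}

\bibitem{AOAM}
{\sc J.~A. Acosta, R.~Ortega, A.~Astolfi, and A.~D. Mahindrakar}, {\em Interconnection and damping assignment passivity-based control of mechanical systems with underactuation degree one}, IEEE Trans. Automat. Control, 50 (2005), pp.~1936--1955.

\bibitem{AC}
{\sc A.~A. Agrachev and M.~Caponigro}, {\em Controllability on the group of diffeomorphisms}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 26 (2009), pp.~2503--2509.

\bibitem{AKW}
{\sc D.~Auckly, L.~Kapitanski, and W.~White}, {\em Control of nonlinear underactuated systems}, Comm. Pure Appl. Math., 53 (2000), pp.~354--369.

\bibitem{BCLM}
{\sc A.~M. Bloch, D.~E. Chang, N.~E. Leonard, and J.~E. Marsden}, {\em Controlled Lagrangians and the stabilization of mechanical systems II: Potential shaping}, IEEE Trans. Automat. Control, 46 (2001), pp.~1556--1571.

\bibitem{BLM}
{\sc A.~M. Bloch, N.~E. Leonard, and J.~E. Marsden}, {\em Controlled Lagrangians and the stabilization of mechanical systems I: The first matching theorem}, IEEE Trans. Automat. Control, 45 (2000), pp.~2253--2270.

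\bibitem{Brockett}
{\sc R.~W. Brockett}, {\em A stabilization problem}, in Open Problems in Mathematical Systems and Control Theory, Springer, London, 1999, pp.~75--78.

\bibitem{Chang10}
{\sc D.~E. Chang}, {\em The method of controlled Lagrangians: Energy plus force shaping}, SIAM J. Control Optim., 48 (2010), pp.~4821--4845.

\bibitem{Chang14}
{\sc D.~E. Chang}, {\em On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems}, Regul. Chaotic Dyn., 19 (2014), pp.~556--575.

\bibitem{Coron}
{\sc J.-M. Coron}, {\em Global asymptotic stabilization for controllable systems without drift}, Math. Control Signals Systems, 5 (1992), pp.~295--312.

\bibitem{COP}
{\sc N.~Crasta, R.~Ortega, and H.~K. Pillai}, {\em On the matching equations of energy shaping controllers for mechanical systems}, Internat. J. Control, 88 (2015), pp.~1757--1765.

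\bibitem{Donaire}
{\sc A.~Donaire, R.~Mehra, R.~Ortega, S.~Satpute, J.~G. Romero, F.~Kazi, and N.~M. Singh}, {\em Shaping the energy of mechanical systems without solving partial differential equations}, IEEE Trans. Automat. Control, 61 (2016), pp.~1051--1056.

\bibitem{GH}
{\sc F.~Gay-Balmaz and D.~D. Holm}, {\em Selective decay by Casimir dissipation in inviscid fluids}, Nonlinearity, 26 (2013), pp.~495--524.

\bibitem{G}
{\sc B.~Gharesifard}, {\em Stabilization of systems with one degree of underactuation with energy shaping, a geometric approach}, SIAM J. Control Optim., 49 (2011); arXiv:1002.2135.

\bibitem{GLM}
{\sc B.~Gharesifard, A.~D. Lewis, and A.-R. Mansouri}, {\em A geometric framework for stabilization by energy shaping: Sufficient conditions for existence of solutions}, Commun. Inf. Syst., 8 (2008), pp.~353--398.

\bibitem{GSZ1}
{\sc S.~D. Grillo, L.~M. Salomone, and M.~Zuccalli}, {\em Asymptotic stabilizability of underactuated Hamiltonian systems with two degrees of freedom}, arXiv:1604.08475.

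\bibitem{GSZ2}
{\sc S.~D. Grillo, L.~M. Salomone, and M.~Zuccalli}, {\em Explicit solutions of the kinetic and potential matching conditions of the energy shaping method}, arXiv:1810.00620.

\bibitem{JK}
{\sc V.~Jurdjevic and I.~Kupka}, {\em Control systems on semi-simple Lie groups and their homogeneous spaces}, Ann. Inst. Fourier (Grenoble), 31 (1981), pp.~151--179.

\bibitem{Lewis}
{\sc A.~D. Lewis}, {\em Notes on energy shaping}, in Proc. 43rd IEEE Conference on Decision and Control, 2004, pp.~4818--4823.

\bibitem{LH}
{\sc P.~Y. Li and R.~Horowitz}, {\em Passive velocity field control of mechanical manipulators}, IEEE Trans. Robot. Automat., 15 (1999), pp.~751--763.

\bibitem{MHO}
{\sc K.~R. Meyer, G.~R. Hall, and D.~Offin}, {\em Introduction to Hamiltonian Dynamical Systems and the $N$-Body Problem}, 2nd ed., Springer, New York, 2009.

\bibitem{MA}
{\sc L.~Moreau and D.~Aeyels}, {\em Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree}, Systems Control Lett., 51 (2004), pp.~395--406.

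\bibitem{NCL}
{\sc W.~M. Ng, D.~E. Chang, and G.~Labahn}, {\em Energy shaping for systems with two degrees of underactuation and more than three degrees of freedom}, SIAM J. Control Optim., 51 (2013), pp.~881--905.

\bibitem{OSGB}
{\sc R.~Ortega, M.~W. Spong, F.~G\'omez-Estern, and G.~Blankenstein}, {\em Stabilization of a class of underactuated mechanical systems via interconnection and damping assignment}, IEEE Trans. Automat. Control, 47 (2002), pp.~1218--1233.

\bibitem{Sontag}
{\sc E.~D. Sontag}, {\em Universal nonsingular controls}, Systems Control Lett., 19 (1992), pp.~221--224.

\bibitem{SJ}
{\sc H.~J. Sussmann and V.~Jurdjevic}, {\em Controllability of nonlinear systems}, J. Differential Equations, 12 (1972), pp.~95--116.

\bibitem{TA}
{\sc M.~Takegaki and S.~Arimoto}, {\em A new feedback method for dynamic control of manipulators}, J. Dyn. Syst. Meas. Control, 103 (1981), pp.~119--125.

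\bibitem{TT}
{\sc W.~Thomson and P.~G. Tait}, {\em Treatise on Natural Philosophy}, Vol.~I, Part~I, Cambridge University Press, 1879.

\bibitem{Zenkov}
{\sc D.~V. Zenkov}, {\em Matching and stabilization of linear mechanical systems}, in Proc. Mathematical Theory of Networks and Systems, 2002.

\end{thebibliography}
\end{document}
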